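# The Exact Error Floor of Reparameterization Actor-Critic, Without Batch Updates or Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods based on the reparameterization gradient can learn from one transition at a time, but their convergence guarantee requires large batches of independent samples. That guarantee also has an error floor $c_3\kappa^2$, where $\kappa$ is the error of the critic's fixed point and $c_3$ grows with the critic's condition number. We show that an incremental method, run on a single trajectory of length $N$, attains a root-mean-square gradient norm of $L_f^2\kappa+O(N^{-1/4})$, where $L_f$ is the Lipschitz constant of the policy. We then prove that this floor is exact, including its constant. With $d\ge47$ parameters, no algorithm can go below it in the worst case using $o(\kappa^{-6+132/(d+20)})$ samples, although $O(\kappa^{-4})$ samples suffice to approach it within any fixed factor. Finally, we give an algorithm that goes below the floor with $\tilde O(\kappa^{-6+6/(d+2)})$ samples, which beats the known bound for critic-free methods. The sample exponent therefore jumps at the floor, from at most $4$ to $6-\Theta(1/d)$.

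## 1 Introduction

An agent that learns on a small onboard computer may have to use each transition once and then discard it. Vasan et al. (2024) showed that reparameterization gradient methods can work in this incremental setting, even on physical robots. To support their method, they extended the analysis of Xiong et al. (2022) to a simplified algorithm called RPG-TD. For $T$ iterations with batch size $M$, their Theorem 3 states that

$$\min_{t\le T}\mathbb E\|\nabla J(\theta_t)\|^2\le \frac{c_1}{T}+\frac{c_2}{M}+c_3\kappa^2. \tag{1}$$

Here $\kappa$ is the largest distance between the temporal difference (TD) fixed point and the critic weights that give the true policy gradient.

The second term of (1) does not vanish when $M=1$. The bound also assumes independent samples from two state distributions, which a single stream of experience does not provide. The third term does not vanish for any amount of data.

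One can avoid the third term by discarding the critic. Zeroth-order methods reach gradient norm $\varepsilon$ with $O(\varepsilon^{-6})$ samples (Akhavan et al. 2023), whereas (1) needs $O(\varepsilon^{-4})$ samples when $\varepsilon$ is well above the floor. These results leave open how low the floor can be made, and whether a biased critic is of any use below it.

We answer both questions. In Sec. 3, we remove the batches and the independent sampling from (1), and reduce $c_3$ to $L_f^4$. In Sec. 4, we prove that no algorithm improves on $L_f^4\kappa^2$ over a polynomially long range of sample sizes. In Sec. 5, we use the critic to get below its own floor with polynomially fewer than $\kappa^{-6}$ samples. Appendix A discusses related theory, and Appendices B–D contain the proofs.

## 2 Background

We consider a Markov decision process (MDP) with a convex Euclidean action set, transition kernel $P$, mean reward $r$, initial distribution $d_0$ and discount $\gamma\in(0,1)$. A reparameterized policy selects $a=f_\theta(s,\xi)$, where $\theta\in\mathbb R^d$ and the law of $\xi$ is fixed. Deterministic policies are a special case. We write $P_\theta$ for the induced state kernel, $d_\theta$ for its stationary distribution, and $V^\theta,Q^\theta$ for the discounted value functions.

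RPG-TD draws states from the discounted visitation measure $\nu_\theta$. We therefore normalize this measure to a probability and scale the objective to match:

$$\nu_\theta=(1-\gamma)\sum_{t\ge0}\gamma^td_0P_\theta^t,\qquad J(\theta)=(1-\gamma)\mathbb E_{d_0}[V^\theta(s)]=\mathbb E_{\nu_\theta,\xi}[r(s,f_\theta(s,\xi))].$$

With $\psi_\theta=\nabla_\theta f_\theta(s,\xi)$, the reparameterization gradient theorem (Lan et al. 2022) gives

$$\nabla J(\theta)=\mathbb E_{\nu_\theta,\xi}\big[\psi_\theta\nabla_aQ^\theta(s,a)|_{a=f_\theta(s,\xi)}\big]. \tag{2}$$

The critic is linear in features $\phi(s,a)\in\mathbb R^d$. For an on-policy transition $(s,a,s',a')$ starting at $s$, let

$$A_\theta(s)=\mathbb E\big[\phi(s,a)(\gamma\phi(s',a')-\phi(s,a))^\top\big],\qquad b_\theta(s)=\mathbb E[r(s,a)\phi(s,a)].$$

Let $A_\theta$ and $b_\theta$ be their averages under $d_\theta$.

**Assumption 1.** The Jacobian satisfies $\|\psi_\theta\|\le L_f$ and is $L_\psi$-Lipschitz in $\theta$. Moreover, $\Psi_\theta:=\mathbb E_{\nu_\theta,\xi}[\psi_\theta\psi_\theta^\top]\succeq\lambda_\Psi I$ with $\lambda_\Psi>0$.

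**Assumption 2.** Observed rewards lie in $[-R_{\max},R_{\max}]$. As functions of $a$, $r(s,a)$ is $L_r$-Lipschitz and $P(\cdot|s,a)$ is $L_P$-Lipschitz in the total variation norm $\|\cdot\|_1$.

**Assumption 3.** $\nabla_aQ^\theta(s,a)$ is $L_Q$-Lipschitz in $a$.

**Assumption 4.** $\|\phi\|\le C_\phi$, and $w^\top A_\theta w\le-\lambda\|w\|^2$ for all $w,\theta$, with $\lambda>0$.

**Assumption 5.** $\|P_\theta^k(s,\cdot)-d_\theta\|_1\le C_e\rho_e^k$ for all $s,\theta,k$, with $\rho_e<1$.

These are the conditions of Vasan et al. (2024), in the form their proofs use. In particular, they use $\lambda$ in Step I of the proof of (1), and they invoke ergodicity and a uniform perturbation bound in their Lemma 2.

The TD fixed point is $w^*_\theta=-A_\theta^{-1}b_\theta$, and the compatible weights are $u_\theta=\Psi_\theta^{-1}\nabla J(\theta)$. An instance has *critic error at most $\kappa$* if

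$$\sup_\theta\|w^*_\theta-u_\theta\|\le\kappa.$$

This is the quantity in (1), and it is unaffected by our normalization. Constants $c,C>0$ depend only on $\gamma$ and the constants in the assumptions. In Secs. 4–5 and their proofs, they may also depend on $d$. They never depend on $N$, $\kappa$ or $\varepsilon$.

## 3 The Natural RPG-TD Method

Our method differs from RPG-TD mainly in the actor, which moves along the critic weights $w$ rather than an estimate of $\Psi_\theta w$. This is the natural gradient step of Kakade (2001), which Silver et al. (2014) adapted to deterministic policies. It needs no samples from $\nu_\theta$, so the trajectory is never reset.

Let $\Pi$ be the projection onto the ball of radius $R_{\max}C_\phi/\lambda$ centered at zero. This ball contains every $w_\theta^*$.

> **Algorithm 1: Natural RPG-TD**
>
> **Input:** $\theta_0$, $s_0$, $w_0=0$, step sizes $\alpha$ and $\beta_t$, actor period $\tau$.
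>
> **For** $t=0,1,\dots$:
> 1. Take $a_t=f_{\theta_t}(s_t,\xi_t)$ and observe $r_t,s_{t+1}$.
> 2. Set $a_t'=f_{\theta_t}(s_{t+1},\xi_t')$ with fresh noise $\xi'_t$.
> 3. Set $\delta_t=r_t+\gamma\phi(s_{t+1},a_t')^\top w_t-\phi(s_t,a_t)^\top w_t$.
> 4. Set $w_{t+1}=\Pi\big(w_t+\beta_t\delta_t\phi(s_t,a_t)\big)$.
> 5. If $\tau$ divides $t+1$, set $\theta_{t+1}=\theta_t+\alpha w_{t+1}$. Otherwise set $\theta_{t+1}=\theta_t$.
>
> **Output:** $\hat\theta=\theta_t$ at a uniformly random step $t$ of the run.

**Theorem 1.** *Suppose Assumptions 1–5 hold and the critic error is at most $\kappa$. Let $c>0$ be a sufficiently small constant.*

*(a) Take $\tau=\lfloor\sqrt N\rfloor$, $\alpha=c$ and $\beta_t=1/(\lambda(2+(t\bmod\tau)))$. After $\tau^2\le N$ steps,*

$$\big(\mathbb E\|\nabla J(\hat\theta)\|^2\big)^{1/2}\le L_f^2\kappa+CN^{-1/4}.$$

*(b) Suppose also that $\phi$ is $L_\phi$-Lipschitz in the action, and allow $c,C$ to depend on $L_\phi$. For $\eta\in(0,1]$, take $\tau=1$, $\alpha=c\sqrt{\eta/N}$ and $\beta_t=N^{-1/2}$. After $N$ steps,*

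$$\mathbb E\|\nabla J(\hat\theta)\|^2\le(1+\eta)L_f^4\kappa^2+\frac{C}{\eta\sqrt N}.$$

**Comparison with Theorem 3 of Vasan et al. (2024).** With $T=M\asymp\sqrt N$, bound (1) becomes $c_3\kappa^2+O(N^{-1/2})$. Its critic step size must satisfy $\alpha_w\le\lambda/(2C_A^2)$, where $C_A=2C_\phi^2\ge\lambda$. Hence

$$c_3\ge\frac{3456L_f^4}{(\lambda\alpha_w)^2}\ge13824\Big(\frac{C_A}{\lambda}\Big)^4L_f^4.$$

Theorem 1 keeps the rate and removes the condition number from the floor. Both parts use one trajectory and store no transitions. Part (a) delays the actor updates and needs no continuity of the features. Part (b) updates both actor and critic at every step.

## 4 Optimality of the Error Floor

Our lower bound allows much more than a single stream. The learner knows the policy class, the features, $d_0$, $\kappa$ and all constants. To take one *sample*, it chooses a state, or draws one from $d_\theta$ or $\nu_\theta$ for any $\theta$. It then chooses any action and observes the reward and next state. It may be adaptive and randomized, with unlimited memory and computation. This model includes both RPG-TD and Algorithm 1.

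For $d\ge47$, define

$$n=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad p_d=\frac{6n}{n+11}\ge6-\frac{132}{d+20}>4.$$

**Theorem 2.** *Fix $d\ge47$, $\gamma\in(0,1)$ and $L_f>0$. There are values of the remaining constants in Assumptions 1–5, and numbers $C,\kappa_0>0$, with the following property. Let $0<\kappa\le\kappa_0$. For every learner that takes $N$ samples and lists at most $N$ parameter vectors, there is an instance with critic error at most $\kappa$ on which*

$$\mathbb P\big(\text{some listed }\theta\text{ has }\|\nabla J(\theta)\|<L_f^2\kappa\big)\le C\,(N\kappa^{p_d})^{1/3}.$$

Because the learner may return a list, the theorem also applies to the best-iterate criterion in (1). The hard instances satisfy the extra hypothesis of Theorem 1(b).

The hard objective contains a long ridge, which is interrupted many times. At each interruption, a cone points to the place where the ridge resumes. The critic reports the gradient of everything except these cones. The slope of a cone is therefore both the critic's error and the gradient norm at which the learner stalls, which is why the constants in Theorems 1 and 2 agree.

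## 5 Learning Below the Error Floor

The exponent $p_d$ cannot be replaced by $6$. The critic determines $J$ up to a function with a small Lipschitz constant, and a sparse set of return estimates is enough to correct such an error. We use $\tilde O$ to hide constants and powers of $\log(1/\varepsilon)$.

**Theorem 3.** *Suppose Assumptions 1–5 hold and the critic error is at most $\kappa\le1$. Let $0<\varepsilon\le\min\{L_f^2\kappa,1/2\}$. In the sampling model of Sec. 4, there is an algorithm that uses*

$$\tilde O\Big(\big(L_f^2\kappa/\varepsilon\big)^d\,\varepsilon^{-6+6/(d+2)}\Big)$$

*samples and returns $\hat\theta$ with $\|\nabla J(\hat\theta)\|\le\varepsilon$ with probability at least $1-\varepsilon^2$.*

Let $\mathcal R(N,\kappa)$ be the minimax value of $\mathbb E\|\nabla J(\hat\theta)\|^2$ with $N$ samples, over all instances with the constants of Theorem 2 and critic error at most $\kappa$.

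**Corollary 1.** *For $d\ge47$,*

$$\lim_{\kappa\to0}\frac{\mathcal R(\lceil\kappa^{-p}\rceil,\kappa)}{L_f^4\kappa^2}=\begin{cases}1,&4<p<p_d,\\[2pt]0,&p>6-\dfrac6{d+2}.\end{cases}$$

*Proof.* In the first case, $N^{-1/4}=o(\kappa)$ and $N\kappa^{p_d}\to0$, so Theorems 1(a) and 2 apply. In the second, apply Theorem 3 with $\varepsilon=\kappa^{1+\eta}$ for a small fixed $\eta>0$. Since $\nabla J$ is bounded, the risk is $O(\varepsilon^2)=o(\kappa^2)$. ∎

For $6-6/(d+2)<p\le6$, neither (1) nor the critic-free rate $N^{-1/3}$ gives a risk of $o(\kappa^2)$.

## 6 Conclusion

We identified the exact error floor of reparameterization actor-critic. An incremental method approaches it from a single trajectory, and in the worst case no method improves on it until the sample size is polynomially larger. Beyond that point, the biased critic still yields a better guarantee than the known critic-free one.

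**Limitations and Future Work.** The sample exponent for passing the floor lies between $p_d$ and $6-6/(d+2)$, and we do not determine its exact value. Our lower bound uses deterministic policies with $d$-dimensional actions, so smaller action spaces or policies with bounded scores may be easier. The algorithm of Theorem 3 is not incremental, and its cost is exponential in $d$. Like (1), our results concern linear critics without entropy regularization or normalization.

## A Related Theoretical Works

The closest results are those of Xiong et al. (2022) and Vasan et al. (2024). For likelihood-ratio actors, single-sample rates of order $N^{-1/2}$ are known up to logarithms and approximation error (Olshevsky and Gharesifard 2023, Chen and Zhao 2023). Kumar et al. (2026) and Hamza and Chen (2026) give more recent single-loop guarantees for stochastic policies. Assumption 1 does not require a score function to exist. For deterministic policies, Kumar et al. (2020) remove the critic and obtain a squared gradient norm of order $N^{-1/4}$ when $Q$ is smooth. The zeroth-order bound of Akhavan et al. (2023), applied to $J$, gives $(d^2/N)^{1/3}$.

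The proof of Theorem 1 combines standard tools: projected TD (Bhandari et al. 2018), the Poisson equation (Benveniste et al. 1990), and the polarization identity used for biased gradient methods (Ajalloeian and Stich 2020). The localization in Theorem 3 follows the variational principles of Ekeland (1974) and Borwein and Preiss (1987). It is close in spirit to the trapping method of Bubeck and Mikulincer (2020).

Lower bounds for unbiased stochastic gradients in growing dimension are due to Arjevani et al. (2023). For exact oracles, Ou (2026) and arXiv:2612.39689 show that gradient descent has the optimal exponent already in fixed dimension. Hiding a path in a sloped background is an established technique (Vavasis 1993, Hubáček and Yogev 2017), and Hollender and Zampetakis (2023) use periodicity to keep a hard function bounded. Theorem 2 must also withstand a biased gradient signal whose error is no larger than the target gradient norm. We know of no earlier result that establishes this threshold or the jump in sample complexity across it.

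## B Convergence Analysis for Natural RPG-TD

### B.1 Supporting Lemmas for Proving Theorem 1

The first lemma is Lemma 1 of Vasan et al. (2024). We include a short proof.

**Lemma 1.** *$\nabla J$ is bounded and $L_J$-Lipschitz for a constant $L_J>0$.*

*Proof.* Let $\Delta=\|\theta-\theta'\|$. The kernel $P_\theta$ and the on-policy mean reward change by at most $C\Delta$, uniformly over states. By the resolvent identity for $(I-\gamma P_\theta)^{-1}$,

$$\|V^\theta-V^{\theta'}\|_\infty+\|\nu_\theta-\nu_{\theta'}\|_1\le C\Delta.$$

By Assumption 2, $Q^\theta(s,\cdot)$ is $C$-Lipschitz. The difference $Q^\theta(s,a)-Q^{\theta'}(s,a)=\gamma\int(V^\theta-V^{\theta'})\,dP(\cdot|s,a)$ is $C\Delta$-Lipschitz in $a$. With Assumptions 1 and 3, every factor in (2) is therefore bounded and changes by at most $C\Delta$. ∎

**Lemma 2.** *If $0<\alpha\le\lambda_\Psi/(2L_J)$, then for all $\theta$ and $w$,*

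$$\frac{\|\nabla J(\theta)\|^2}{L_f^2}+\frac{\lambda_\Psi}2\|w\|^2\le\frac2\alpha\big(J(\theta+\alpha w)-J(\theta)\big)+L_f^2\big(\kappa+\|w-w^*_\theta\|\big)^2.$$

*Proof.* Write $\|x\|_\Psi^2=x^\top\Psi_\theta x$. Since $\nabla J(\theta)=\Psi_\theta u_\theta$, Lemma 1 gives

$$\frac2\alpha\big(J(\theta+\alpha w)-J(\theta)\big)\ge\|u_\theta\|_\Psi^2+\|w\|_\Psi^2-\|w-u_\theta\|_\Psi^2-L_J\alpha\|w\|^2.$$

Now use $\lambda_\Psi I\preceq\Psi_\theta\preceq L_f^2I$, which also implies $\|\nabla J(\theta)\|^2\le L_f^2\|u_\theta\|_\Psi^2$. ∎

For $w$ in the projection ball, define

$$Z(\theta,w,s)=\big\langle w-w^*_\theta,\ (A_\theta(s)-A_\theta)w+b_\theta(s)-b_\theta\big\rangle.$$

**Lemma 3.** *There is a function $\hat Z$ with $\hat Z-P_\theta\hat Z=Z$ that is bounded by $C$ and $C$-Lipschitz in $w$. If $\phi$ is Lipschitz in the action, then $w^*_\theta$ and $\hat Z$ are also $C$-Lipschitz in $\theta$.*

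*Proof.* By Assumption 5, the operator

$$\mathcal K_\theta=(I-P_\theta+\mathbf 1d_\theta)^{-1}=I+\sum_{k\ge1}(P_\theta^k-\mathbf 1d_\theta)$$

has norm at most $C$ on bounded functions. The function $Z$ is bounded, Lipschitz in $w$, and centered under $d_\theta$. Thus $\hat Z=\mathcal K_\theta Z$ satisfies the first claim.

The identities

$$d_{\theta'}-d_\theta=d_{\theta'}(P_{\theta'}-P_\theta)\mathcal K_\theta,\qquad \mathcal K_{\theta'}-\mathcal K_\theta=\mathcal K_{\theta'}\big(P_{\theta'}-P_\theta-\mathbf 1(d_{\theta'}-d_\theta)\big)\mathcal K_\theta$$

show that $d_\theta$ and $\mathcal K_\theta$ are Lipschitz. With Lipschitz features, $A_\theta(s)$ and $b_\theta(s)$ are Lipschitz in $\theta$, uniformly in $s$. So are $A_\theta$ and $b_\theta$. Since $\|A_\theta^{-1}\|\le1/\lambda$, the same follows for $w^*_\theta$, $Z$ and $\hat Z$. ∎

### B.2 Proof of Theorem 1

Take $c\le\min\{1,\lambda_\Psi/(2L_J)\}$, so that Lemma 2 applies.

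**Step I: One critic update.** Let $\Delta_t=\mathbb E\|w_t-w^*_{\theta_t}\|^2$ and $\Delta_t^+=\mathbb E\|w_{t+1}-w^*_{\theta_t}\|^2$. The TD direction is bounded and has conditional mean $A_{\theta_t}(s_t)w_t+b_{\theta_t}(s_t)$. Since $\Pi$ is nonexpansive, Assumption 4 gives

$$\Delta_t^+\le(1-2\lambda\beta_t)\Delta_t+2\beta_t\mathbb EZ(\theta_t,w_t,s_t)+C\beta_t^2.$$

By Lemma 3, $\mathbb EZ(\theta_t,w_t,s_t)=\mathbb E[\hat Z(\theta_t,w_t,s_t)-\hat Z(\theta_t,w_t,s_{t+1})]$. Put $\zeta_t=\mathbb E\hat Z(\theta_t,w_t,s_t)$ and $\zeta_t^+=\mathbb E\hat Z(\theta_t,w_{t+1},s_{t+1})$. As $\|w_{t+1}-w_t\|\le C\beta_t$,

$$\Delta_t^+\le(1-2\lambda\beta_t)\Delta_t+2\beta_t(\zeta_t-\zeta_t^+)+C\beta_t^2. \tag{3}$$

**Step II: Delayed actor updates.** Index the steps of one period by $i=0,\dots,\tau-1$. The policy is fixed, so $\Delta_i^+=\Delta_{i+1}$ and $\zeta_i^+=\zeta_{i+1}$ for $i<\tau-1$. Multiplying (3) by $(i+1)(i+2)$ gives

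$$(i+1)(i+2)\Delta_i^+\le i(i+1)\Delta_i+\frac2\lambda(i+1)(\zeta_i-\zeta_i^+)+C.$$

Since $\hat Z$ is bounded, summation by parts bounds the sum of the $\zeta$ terms by $C\tau$. Hence $\Delta^+_{\tau-1}\le C/\tau$ in every period.

Average Lemma 2 over the $\tau$ actor updates. Using $|J|\le R_{\max}$ and Minkowski's inequality,

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\frac C\tau+L_f^4\Big(\kappa+\frac C{\sqrt\tau}\Big)^2.$$

Taking square roots proves (a).

**Step III: Actor updates at every step.** Now $\alpha\le\beta=N^{-1/2}$. Lemma 3 gives $|\zeta_t^+-\zeta_{t+1}|\le C\beta$ and $\|w^*_{\theta_{t+1}}-w^*_{\theta_t}\|\le C\alpha\|w_{t+1}\|$. Also $\Delta_t^+\le2\Delta_t+C\beta^2$. Young's inequality therefore yields

$$\Delta_{t+1}\le\Big(1+\frac{\lambda\beta}2\Big)\Delta_t^++\frac{C\alpha^2}\beta\mathbb E\|w_{t+1}\|^2\le\Delta_t^++\lambda\beta\Delta_t+\frac{C\alpha^2}\beta\mathbb E\|w_{t+1}\|^2+C\beta^2.$$

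Insert (3) and sum over $t<N$. With $\bar w^2=N^{-1}\sum_t\mathbb E\|w_{t+1}\|^2$, we obtain

$$\frac1N\sum_t\Delta_t^+\le\frac2N\sum_t\Delta_t+C\beta^2\le C\big(N^{-1/2}+c^2\eta\,\bar w^2\big),$$

where $C$ does not depend on $c$. Average Lemma 2 and use $(\kappa+x)^2\le(1+\eta)\kappa^2+2x^2/\eta$:

$$\frac{\mathbb E\|\nabla J(\hat\theta)\|^2}{L_f^2}+\frac{\lambda_\Psi}2\bar w^2\le\frac{4R_{\max}}{\alpha N}+(1+\eta)L_f^2\kappa^2+\frac C{\eta\sqrt N}+Cc^2\bar w^2.$$

For small $c$, the left side absorbs the last term. This proves (b). ∎

## C Analysis of the Error Floor

### C.1 The Hard Objective

We construct random functions $F$ and $F_0$ on $\mathbb R^d$. After scaling, $F$ is the objective and $\nabla F_0$ is what the critic reports. Let $H$ be sufficiently large in terms of $d$, and set

$$X=H^{3/(n+11)},\qquad K=\lceil(n+11)/6\rceil,\qquad\rho_\ell=X^{\ell+2}\quad(0\le\ell\le K).$$

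Then $K\ge6$ and $X^{2K-2}<H\le X^{2K}$.

**Bumps.** Let $S(x)=\sin^2(\pi x/2)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\chi(x)=1-S(x-1)$. The *bump* with center $z\in\mathbb R^n$ and width $\omega$ is $B_{z,\omega}(y)=\chi(\|y-z\|/\omega)$. It equals one within distance $\omega$ of $z$ and vanishes beyond distance $2\omega$. We have

$$S'=\pi\sqrt{S(1-S)},\qquad\|\nabla B_{z,\omega}\|=\frac\pi\omega\sqrt{B_{z,\omega}(1-B_{z,\omega})}. \tag{4}$$

**Blocks.** A *block* of level $\ell$ has a center $z$, an exit $e$ and a deterministic duration $D_\ell$. It defines two functions $g(t,y)$ and $q(t,y)$ on $[0,D_\ell]\times\mathbb R^n$. We call the coordinate $t$ time.

Each block is divided into phases. Within a phase, $\sigma$ denotes $S$ evaluated at the elapsed fraction of that phase. An *offset of level $\ell$* is a uniform random vector in the ball of radius $\rho_\ell/(8n)$. All offsets are independent.

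A block of level 1 is a *leaf*. Its exit $e$ is $z$ plus an offset of level 1. Put $B'=B_{z,\rho_1}$ and $B=B_{e,\rho_0}$, and define the cone

$$\Gamma(y)=\int_{\|y-e\|}^\infty\min\{x,\,1,\,(3\rho_1+1-x)_+\}\,dx.$$

Then $0\le\Gamma\le4\rho_1$ and $\|\nabla\Gamma\|\le1$, with $\|\nabla\Gamma\|=1$ when $1\le\|y-e\|\le3\rho_1$. A leaf has three phases, each of duration $13\rho_1$:

| Phase | $g$ | $q$ |
|---|---|---|
| 1 | $tB'$ | $\sigma\Gamma$ |
| 2 | $t\big((1-\sigma)B'+\sigma B\big)$ | $\Gamma$ |
| 3 | $tB$ | $(1-\sigma)\Gamma$ |

A block of level $\ell\ge2$ has $m_\ell$ children. Draw points $z_1,\dots,z_{m_\ell+1}$, each equal to $z$ plus an offset of level $\ell$. The exit is $z_{m_\ell+1}$. Child $j$ is a block of level $\ell-1$ with center $z_j$, exit $e_j$ and functions $g_j,q_j$.

The block begins with two phases.

- *Entry:* $g=tB_{z,\rho_\ell}$.
- *Move* from $(z,\rho_\ell)$ to $(z_1,\rho_{\ell-1})$: $g=tB_{\bar z,\omega}$, where $(\bar z,\omega)$ is $1-\sigma$ times the first pair plus $\sigma$ times the second.

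Then, for $j=1,\dots,m_\ell$, it runs three phases.

- *Child $j$*, starting at time $t_j$: $g=t_jB_{z_j,\rho_{\ell-1}}+g_j(t-t_j,\cdot)$ and $q=q_j(t-t_j,\cdot)$. We call the first term a *held* bump.
- *Fade $j$:* $g=(1-\sigma)t_jB_{z_j,\rho_{\ell-1}}+\big(t-(1-\sigma)t_j\big)B_{e_j,\rho_{\ell-2}}$.
- *Move* from $(e_j,\rho_{\ell-2})$ to $(z_{j+1},\rho_{\ell-1})$.

Entries, moves and fades have duration $\rho_\ell$, and $q=0$ during them. Thus $D_1=39\rho_1$ and $D_\ell=2\rho_\ell+m_\ell(D_{\ell-1}+2\rho_\ell)$. Choose

$$m_2=1,\qquad m_3=\lceil X\rceil,\qquad m_\ell=\lceil X^2\rceil\ \ (4\le\ell<K),\qquad m_K=\lceil H/X^{2K-2}\rceil.$$

Since $K$ depends only on $d$, induction gives

$$D_\ell\asymp X^{2\ell}\ \ (2\le\ell<K),\qquad D:=D_K\asymp H,\qquad\prod_{\ell=2}^Km_\ell\asymp H/X^5. \tag{5}$$

The last quantity is the number of leaves in a block of level $K$.

**The root.** From now on, $g$ and $q$ belong to a block of level $K$ with center $0$ and exit $e_*$. Extend $q$ by zero. For $t\le1$, redefine $g=\frac14(t+1)_+^2B_{0,\rho_K}$. For $t\ge D$, set $g=t\chi(t/D)B_{e_*,\rho_{K-1}}$. At each time, $g=\sum_iW_iB_i$ is a sum of at most $K+1$ bumps, with nonnegative weights totaling at most $2D$.

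**A bounded background.** Put $\varrho=\rho_K/(2n)$. Let $h$ be the even $C^1$ function satisfying

$$h(x+100D)=-h(x),\qquad h'(x)=-\min\{1,(x-\varrho)_+\}\quad(0\le x\le50D).$$

Partition $\mathbb R^d$ into half-open cubes of side $100D$, centered at the points $100D\mathbf k$ with $\mathbf k\in\mathbb Z^d$. Since $d\ge2n+1$, we can fix $n+1$ entries of each $\mathbf k$ that have the same parity. Set $\varsigma=1$ if they are even and $\varsigma=-1$ if they are odd.

For $x$ in that cube, write the selected coordinates of $x-100D\mathbf k$ as $(t-\varrho-2,\,y)$, with $y\in\mathbb R^n$. Write the remaining coordinates as $x^\perp$. Define

$$F_0(x)=40\sum_{i=1}^dh(x_i)+80\,\varsigma\,g(t,y)\,\chi\Big(\frac{\|x^\perp\|}{20D}\Big),\qquad F(x)=F_0(x)+\varsigma\,q(t,y)\,\chi\Big(\frac{\|x^\perp\|}{20D}\Big).$$

The map $x\mapsto(t,y)$ is deterministic. The terms involving $g$ and $q$ vanish near the cube boundaries.

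### C.2 Supporting Lemmas for Proving Theorem 2

**Lemma 4.** *The functions $F$ and $F_0$ are bounded by $CH$. Their gradients are $C$-Lipschitz and bounded by $C\sqrt H$. Moreover, $\|\nabla F-\nabla F_0\|\le1$ everywhere.*

*Proof.* Since $S'(0)=S'(1)=0$, the formulas for $g$ and $q$ agree at every phase boundary, and so do their first derivatives. Let dots denote time derivatives. Every term $W(t)B_{\bar z(t),\omega(t)}$ of $g$ satisfies

$$W\le C\omega^2,\quad|\dot W|\le C\omega,\quad|\ddot W|\le C,\quad\|\dot{\bar z}\|+|\dot\omega|\le C,\quad\|\ddot{\bar z}\|+|\ddot\omega|\le C/\omega.$$

Indeed, a term introduced at level $\ell\ge2$ has $W\le CX^{2\ell}$ and $X^\ell\le\omega\le\rho_\ell$, and moves and fades last $\rho_\ell$. A leaf term has $W\le CX^3$, $|\dot W|+|\ddot W|\le C$ and $\omega\ge X^2$.

By the chain rule, $g$ has a $C$-Lipschitz gradient. The same holds for $q$, since $\nabla\Gamma$ is $C$-Lipschitz. A function bounded by $CH$ with a $C$-Lipschitz gradient has gradient norm at most $C\sqrt H$. Multiplying by the cutoff, whose width is of order $H$, preserves these bounds. This proves the claims about $F$ and $F_0$ separately.

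Within a leaf, $q=\vartheta\Gamma$ with $\vartheta\in\{\sigma,1,1-\sigma\}$. By (4) and $4\pi<13$,

$$\|\nabla_{t,y}\,q\|^2\le\vartheta^2+(4\pi/13)^2\vartheta(1-\vartheta)\le1.$$

Likewise, $4\pi\rho_1\le20D$ gives $\|\nabla F-\nabla F_0\|^2\le\chi^2+\chi(1-\chi)\le1$. ∎

**Lemma 5.** *If $\|\nabla F(x)\|<1$, then $\|y-e_*\|\le2\rho_{K-1}$.*

*Proof.* Suppose $\|\nabla F(x)\|<1$. If $\|x^\perp\|>20D$, some coordinate of $x^\perp$ exceeds $\varrho+1$ in absolute value. The corresponding derivative of $F$ has magnitude at least $40-(160D+4\rho_1)\pi/(40D)>1$. Hence $\|x^\perp\|\le20D$. Up to a function of $x^\perp$ alone,

$$\varsigma F=40h(t-\varrho-2)+40\sum_ih(y_i)+80g+q.$$

We first exclude $t\le\rho_K$. For $t\le1$, the time derivative is at least $40$. The same is true if $1\le t\le\rho_K$ and $\|y\|\le\rho_K$, since then $\partial_tg=1$. If $1\le t\le\rho_K$ and $\|y\|>\rho_K$, some $|y_i|$ exceeds $\varrho+1$. Both $h(y_i)$ and $g$ are nonincreasing in $|y_i|$, so that derivative has magnitude at least $40$.

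Thus $t>\rho_K$, where $h'(t-\varrho-2)=-1$. Since $|\partial_tq|\le1$,

$$1/4\le\partial_tg\le3/4. \tag{6}$$

If $t\ge D$, then (6) forces $B_{e_*,\rho_{K-1}}(y)>0$, which is the claim. It remains to exclude $\rho_K<t<D$.

Consider the innermost block running at time $t$. Define an anchor $y_*$ as follows: the exit in a leaf, the center in an entry, the moving center in a move, and $e_j$ in fade $j$. All centers and exits inside a block of level $\ell$ lie within $\rho_\ell/(4n)$ of that block's center. Consequently $\|y_*\|\le\varrho$, and each bump $B_{z,\omega}$ present at time $t$ satisfies $\|y_*-z\|\le\omega/2$.

Wherever such a bump has nonzero gradient, $\|y-z\|\ge\omega$. Its gradient therefore makes an angle of at most $30^\circ$ with $y_*-y$. The cone's gradient points directly toward $y_*$. The gradient of $\sum_ih(y_i)$ has nonnegative inner product with $y_*-y$, because $\|y_*\|\le\varrho$. Differentiating in the direction of $y_*-y$ gives

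$$1>\|\nabla F(x)\|\ge40\,\Sigma+\|\nabla_yq\|,\qquad\Sigma:=\sum_iW_i\|\nabla B_i(y)\|. \tag{7}$$

If $y=y_*$, the right side is zero and (7) still holds. We now contradict (6) or (7) in each type of phase.

*Entry of a non-root block, or phase 1 or 3 of a leaf.* Here $\partial_tg=B(y)$ for a single bump $B$. Its total weight is at least its width, counting the copy held by the parent in the first two cases. By (4) and (6), $\Sigma\ge\pi\sqrt3/4$, contradicting (7).

*Move.* Here $\partial_tg=B+W\partial_tB$, with $W\ge\rho_\ell\ge\omega$. We have $\|\dot{\bar z}\|\le\pi/4$ and $|\dot\omega|\le\pi/2$, so

$$|\partial_tB|\le(\|\dot{\bar z}\|+2|\dot\omega|)\|\nabla B\|\le4\|\nabla B\|.$$

By (7), $|W\partial_tB|<1/10$. Thus $0.15\le B\le0.85$, and (4) gives $\Sigma>1$, contradicting (7).

*Fade at level $\ell$.* Let $B'$ be the wide bump and $B$ the narrow one. Then $B'=1$ on the support of $B$, and

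$$\partial_tg=B-\Lambda(B'-B),\qquad0\le\Lambda:=t_j\dot\sigma\le CX^{\ell-2}.$$

By (6), $B\ge1/4$. Hence $B'=1$, and (6) also gives $(1+\Lambda)(1-B)\ge1/4$. The weight of $B$ is at least $D_{\ell-1}$, so

$$\Sigma\ge\frac{\pi D_{\ell-1}}{4\rho_{\ell-2}\sqrt{1+\Lambda}}.$$

This is at least $cX$ for $\ell=2$ and at least $cX^{(\ell-2)/2}$ for $\ell\ge3$. Both contradict (7) for large $H$.

*Phase 2 of a leaf.* By (7), $\|\nabla\Gamma(y)\|<1$. Thus $\|y-e\|<1$ or $\|y-e\|>3\rho_1$. In the first case $B=B'=1$ and $\partial_tg=1$. In the second, $B=B'=0$ and $\partial_tg=0$. Both contradict (6). ∎

Each offset determines either the target of a move or the exit of a leaf. For a leaf $k$, let $\mathcal F_k$ be generated by the offsets of all moves and leaves completed by the time $k$ starts. Call the other offsets *fresh*. Let $I_k$ be the set of points $x$ whose time coordinate falls in leaf $k$. We take time intervals to be half-open, so the sets $I_k$ are deterministic and disjoint.

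**Lemma 6.** *Fix a leaf $k$ and a point $x$. Then $\mathbb P(\|\nabla F(x)\|<1\mid\mathcal F_k)\le CX^{-n}$. Let $(F',F_0')$ be obtained by redrawing the fresh offsets. With conditional probability at least $1-CX^{-n}$ given $\mathcal F_k$,*

$$\nabla F_0(x)=\nabla F_0'(x)\qquad\text{and}\qquad|F(x)-F'(x)|\le4X^3\,\mathbf 1\{x\in I_k\}.$$

*Proof.* We use one volume estimate. Suppose the center of a ball of radius $R$ contains an independent summand that is uniform in a ball of radius at least $XR/(32n)$. Then the ball covers a given point with probability at most $(32n/X)^n$. Call such a ball *hidden*.

The offset of $e_*$ is fresh, so the ball in Lemma 5 is hidden. This proves the first claim.

For the second claim, all terms at times before leaf $k$ are $\mathcal F_k$-measurable. During leaf $k$, only its cone and its narrow bump are not. The cone takes values in $[0,4X^3]$ and does not occur in $F_0$. The narrow bump is supported in a hidden ball. For $t\ge D$, the only term is also supported in a hidden ball.

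For the remaining times, take the smallest block containing both leaf $k$ and time $t$. Let $\ell$ be its level, and let $j$ be the child that contains or equals $k$. The bumps held by its ancestors are $\mathcal F_k$-measurable. There are three possibilities for its own phase.

1. *Fade $j$.* The wide bump is $\mathcal F_k$-measurable. The narrow bump has width $\rho_{\ell-2}$, and $e_j-z_j$ is a fresh offset of level $\ell-1$.
2. *Child or fade $j'>j$.* All terms, including cones, are supported within $4\rho_{\ell-1}$ of $z_{j'}$. The offset of $z_{j'}$ is fresh and has level $\ell$.
3. *The move after fade $j'\ge j$.* The width is $\omega=((1-\sigma)\rho_{\ell-1}+\sigma\rho_\ell)/X$. The center contains two fresh uniform summands, of radii $(1-\sigma)\rho_{\ell-1}/(8n)$ and $\sigma\rho_\ell/(8n)$. One of these radii is at least $X\omega/(16n)$.

In each case, the terms that are not $\mathcal F_k$-measurable are supported in one hidden ball. Outside it, they vanish together with their first derivatives. A union bound over the two copies completes the proof. ∎

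### C.3 Proof of Theorem 2

**Step I: Realizing the objective and the critic in an MDP.** Put $\varepsilon=L_f\kappa$ and $H=c_0\varepsilon^{-2}$. For actions $a\in\mathbb R^d$, define

$$r(a)=\tfrac12+\varepsilon^2F(a/\varepsilon),\qquad v(a)=\varepsilon\nabla F_0(a/\varepsilon).$$

By Lemma 4, a small constant $c_0$ ensures $r\in[1/4,3/4]$ and $\|v\|\le1/8$. We then choose $\kappa_0$ so that $H$ is large enough. The functions $r$, $\nabla r$ and $v$ are $C$-Lipschitz, and $\|v-\nabla r\|\le\varepsilon$. Set

$$\mu=\frac{2v}{r+\sqrt{r^2+4\gamma\|v\|^2/d}}.$$

This is a Lipschitz function of $(r,v)$ on the stated range. It satisfies $\|\mu\|\le1/2$ and

$$r\mu+\frac\gamma d\,\mu\mu^\top v=v. \tag{8}$$

The states are the $2d$ vectors $\pm\mathbf e_i$, and $d_0$ is uniform. In every state, action $a$ gives a Bernoulli reward with mean $r(a)$. Independently, it leads to $\pm\mathbf e_i$ with probability $(1\pm\mu_i(a))/(2d)$. The policy is $f_\theta=L_f\theta$, and the features are $\phi(s,a)=L_fs$.

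Evaluating $r,v,\mu$ at $L_f\theta$, we have $J(\theta)=r$ and $\Psi_\theta=L_f^2I$. The function $Q^\theta(s,\cdot)$ equals $r(\cdot)$ plus a constant. The chain is stationary after one step, and successive states are independent, with mean $\mu/d$ and second moment $I/d$. Therefore

$$A_\theta=L_f^2\Big(\frac{\gamma\mu\mu^\top}{d^2}-\frac Id\Big)\preceq-\frac{L_f^2}{2d}I,\qquad b_\theta=\frac{L_f\,r\mu}d.$$

Assumptions 1–5 thus hold with constants independent of $\kappa$. By (8), $w^*_\theta=v/L_f$, while $u_\theta=\nabla r/L_f$. So the critic error is at most $\kappa$. Finally,

$$\|\nabla J(\theta)\|=L_f^2\kappa\,\|\nabla F(\theta/\kappa)\|. \tag{9}$$

**Step II: Bounding the information in one observation.** A *query* at $a$ returns a reward and a next state. Denote their joint probability vector by $p_a$. Since $d_\theta=P(\cdot|L_f\theta)$ and $\nu_\theta=(1-\gamma)d_0+\gamma d_\theta$, any $N$ samples can be simulated with $2N$ queries.

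Fix a leaf $k$ and put $\bar p_a=\mathbb E[p_a\mid\mathcal F_k]$. Every entry of $p_a$ is at least $1/(16d)$, so $\mathrm{KL}(\bar p_a\|p_a)\le16d\|\bar p_a-p_a\|^2$. The conditional variance of $p_a$ is half the mean squared distance between two conditionally independent copies. Since $p_a$ is a bounded Lipschitz function of $(r(a),v(a))$, Lemma 6 gives

$$\mathbb E\big[\mathrm{KL}(\bar p_a\|p_a)\mid\mathcal F_k\big]\le C\Big(\frac{X^6}{H^2}\mathbf 1\{a/\varepsilon\in I_k\}+X^{-n}\Big). \tag{10}$$

**Step III: Finding a leaf that receives too few queries.** Let $\delta=NX^{-n}\asymp N\kappa^{p_d}$. We may assume $\delta\le1$, since otherwise the theorem is trivial. Draw the instance at random as above, and let $N_k$ count the queries with $a/\varepsilon\in I_k$.

The sets $I_k$ are disjoint. By (5) and $X^{n+11}=H^3$, some leaf $k$ satisfies

$$\mathbb EN_k\le CNX^5/H=C\delta H^2/X^6.$$

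Fix this leaf and put $N_*=\delta^{2/3}H^2/X^6$. Modify the learner so that it stops with an empty list just before a query that would make $N_k>N_*$. By Markov's inequality, this lowers its success probability by at most $C\delta^{1/3}$.

Let $\mathbb P$ be the joint law of the instance, the learner's randomness and the stopped transcript. Let $\mathbb Q$ be the corresponding law when queries are answered from $\bar p_a$. Under $\mathbb Q$, the queries and the output are independent of the fresh offsets given $\mathcal F_k$. The chain rule for relative entropy and (10) therefore give

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\big(N_*X^6/H^2+NX^{-n}\big)\le C\delta^{2/3}.$$

By the same independence, (9) and Lemma 6, the list succeeds under $\mathbb Q$ with probability at most $CNX^{-n}=C\delta$. Pinsker's inequality bounds its success probability under $\mathbb P$ by $C\delta^{1/3}$.

The original learner thus succeeds with probability at most $C\delta^{1/3}$ on average over instances, and hence on at least one instance. ∎

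## D Analysis of Learning Below the Error Floor

### D.1 Supporting Lemma for Proving Theorem 3

Write $\bar\kappa=L_f^2\kappa\ge\varepsilon$, so that $\|\Psi_\theta w_\theta^*-\nabla J(\theta)\|\le\bar\kappa$.

Each of $J(\theta)$, $\Psi_\theta$, $A_\theta$ and $b_\theta$ is the mean of a bounded random variable obtained from one sample. Also, $\|A_\theta^{-1}\|\le1/\lambda$. By Hoeffding's inequality, plug-in estimates of $J(\theta)$ and $\Psi_\theta w^*_\theta=-\Psi_\theta A_\theta^{-1}b_\theta$ reach accuracy $\eta\le1$ with $C\eta^{-2}\log(2/\delta)$ samples, except with probability $\delta$.

The algorithm below makes polynomially many estimates in $1/\varepsilon$, each from new samples. At a logarithmic cost, all are accurate with probability at least $1-\varepsilon^2$. We argue on this event, and stop the algorithm if it exceeds the stated budget.

**Lemma 7.** *Let $\mathcal B$ be a ball of radius $R\in[\varepsilon,1]$. After $\tilde O((R/\varepsilon)^d\varepsilon^{-2})$ initial samples, the following is possible. Given $\eta\le\varepsilon$ and a convex set $\mathcal D\subseteq\mathcal B$ contained in a ball of radius $R'\le R$, we can construct $\hat J$ with $\sup_{\mathcal D}|\hat J-J|\le\eta R'$ using $\tilde O((\bar\kappa/\eta)^d(\eta R')^{-2})$ further samples.*

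*Proof.* Estimate $\Psi_\theta w^*_\theta$ to accuracy $\varepsilon$ on an $(\varepsilon/L_J)$-net of $\mathcal B$. Let $\hat v(\theta)$ be the estimate at the nearest net point. By Lemma 1, $\|\hat v-\nabla J\|\le\bar\kappa+2\varepsilon\le3\bar\kappa$ throughout $\mathcal B$.

Next take an $\eta R'/(6\bar\kappa)$-net inside $\mathcal D$, of size at most $C(\bar\kappa/\eta)^d$. At each of its points $z$, compute an estimate $\tilde J(z)$ with accuracy $\eta R'/2$. For $\theta\in\mathcal D$ with nearest net point $z$, set

$$\hat J(\theta)=\tilde J(z)+\int_0^1\big\langle\hat v(z+x(\theta-z)),\,\theta-z\big\rangle\,dx.$$

The error is at most $\eta R'/2+3\bar\kappa\|\theta-z\|\le\eta R'$. ∎

### D.2 Proof of Theorem 3

Set $R=\varepsilon^{d/(d+2)}$ and $R_j=4^{-j}R$. Let $j_*\ge1$ be the smallest index with $L_JR_{j_*}\le\varepsilon/2$, and put $\mu=\varepsilon/(2(j_*+1))$.

The algorithm works in rounds. A round starts at a point $\theta_0$ and takes the initial samples of Lemma 7 on the ball of radius $R$ around it. As points $\theta_1,\theta_2,\dots$ are constructed, let $\mathcal B_j$ be the closed ball of radius $R_j$ around $\theta_j$, and define

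$$G_j(\theta)=J(\theta)-\mu\sum_{i=0}^j\|\theta-\theta_i\|.$$

Apply Lemma 7 on $\mathcal B_j\cap\mathcal B_0$ with $\eta=\mu/12$ and $R'=R_j$. Maximizing the resulting estimate of $G_j$ to within $\eta R_j$ gives $\theta_{j+1}\in\mathcal B_j\cap\mathcal B_0$ with

$$G_j(\theta_{j+1})\ge\max_{\mathcal B_j\cap\mathcal B_0}G_j-\mu R_{j+1}. \tag{11}$$

If $\|\theta_1-\theta_0\|\ge R/2$, start a new round at $\theta_1$ immediately. Otherwise, continue the current round and output $\theta_{j_*}$.

**Step I: Each restart increases the return.** When a new round starts, (11) gives

$$J(\theta_1)-\mu R/2\ge G_0(\theta_1)\ge J(\theta_0)-\mu R/4.$$

Thus $J$ increases by at least $\mu R/4$. There are at most $1+8R_{\max}/(\mu R)=\tilde O((\varepsilon R)^{-1})$ rounds.

**Step II: The last round finds a stationary point.** We claim that every maximizer of $G_j$ over $\mathcal B_0$ lies in $\mathcal B_j$. This is trivial for $j=0$. If it holds for $j$, the maximum in (11) equals $\max_{\mathcal B_0}G_j$. A maximizer $\theta^*$ of $G_{j+1}$ satisfies $G_{j+1}(\theta^*)\ge G_{j+1}(\theta_{j+1})$, so

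$$\mu\|\theta^*-\theta_{j+1}\|\le G_j(\theta^*)-G_j(\theta_{j+1})\le\mu R_{j+1}.$$

This proves the claim.

Now let $\theta^*$ maximize $G_{j_*}$ over $\mathcal B_0$. Then $\|\theta^*-\theta_0\|<R/2+\sum_{j\ge1}R_j<R$, so $\theta^*$ is an interior maximizer. The penalty in $G_{j_*}$ is $(\varepsilon/2)$-Lipschitz, which implies $\|\nabla J(\theta^*)\|\le\varepsilon/2$. Consequently,

$$\|\nabla J(\theta_{j_*})\|\le\varepsilon/2+L_JR_{j_*}\le\varepsilon.$$

**Step III: Counting samples.** Our choice of $R$ gives $(R/\varepsilon)^d\varepsilon^{-2}=(\varepsilon R)^{-2}$. The initial samples and the computation of $\theta_1$ therefore cost $\tilde O((\bar\kappa/\varepsilon)^d(\varepsilon R)^{-2})$ per round. Over all rounds, this is

$$\tilde O\big((\bar\kappa/\varepsilon)^d(\varepsilon R)^{-3}\big)=\tilde O\big((\bar\kappa/\varepsilon)^d\varepsilon^{-6+6/(d+2)}\big).$$

Only the last round computes further points. It computes $O(\log(1/\varepsilon))$ of them, using radii $R_j\ge c\varepsilon$, at a total cost of $\tilde O((\bar\kappa/\varepsilon)^d\varepsilon^{-4})$. Since $6-6/(d+2)\ge4$, this is within the same bound. ∎
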